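# An Exact Tail Condition for the Existence of a Norm Validating the Delta Method for the Generalized Lorenz Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanaya and Bhattacharya (2017) obtain a delta method for the generalized Lorenz curve by weakening Hadamard differentiability. We ask whether the ordinary notion would always suffice, given a free choice of norm. We consider i.i.d. sampling from a distribution on $[0,\infty)$ with unbounded support, and curves measured in $\mathbf L_r$, $1\le r<\infty$. The answer is an exact integral test on the upper quantiles. When the test holds, we construct a norm in which the empirical process converges and the Lorenz map is Fréchet differentiable. When it fails, the map is unbounded over point-mass contaminations in every neighborhood of the true distribution. This is so in every vector topology in which the empirical process is bounded in probability. For Pareto tails of index $\theta$ the test holds exactly when $\theta>2r/(r+1)$, whereas a restricted delta method gives a Gaussian limit whenever $\theta>2r/(r+2)$.

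## 1 Introduction

This note concerns the scope of the functional delta method for the generalized Lorenz curve
$$\alpha(F)(p):=\int_0^pF^{-1}(u)\,du,\qquad 0<p<1,$$
of a thick-tailed income distribution $F$. The map $\alpha$ is not continuous under the sup norm, and there are two remedies. Kanaya and Bhattacharya (2017), henceforth KB, keep the norm and weaken the differentiability. They admit only perturbations that satisfy a side condition, which they verify for a boundary corrected kernel estimator. Kaji (2019), an earlier version of which KB mention as an alternative, keeps the ordinary definition and strengthens the norm. A stronger norm makes differentiability easier and convergence of the empirical process harder. We ask for which $F$ *some* norm achieves both, and hence whether a restricted notion of KB's kind is ever indispensable.

Let $F$ have unbounded support in $[0,\infty)$, and measure curves in $\mathbf L_r(0,1)$ with $1\le r<\infty$. Require the domain of $\alpha$ to be convex and to contain $F$ and the empirical distribution functions. We show that a suitable norm exists if and only if
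$$\int_0^1 w(s)^2\log^r\!\Big(e+\frac1{w(s)}\Big)\frac{ds}{s}<\infty,\qquad w(s):=s^{(r+1)/2}F^{-1}(1-s)^r. \tag{1}$$
When (1) fails, no metrizable vector topology works, locally convex or not. A parallel result, for domains containing the smooth reweightings of $F$, covers estimators with a Brownian bridge limit, including KB's.

In KB's own setting ($r=1$ and a finite mean), (1) holds, so a change of norm would have sufficed. For thicker tails, or for $r>1$, it can fail although the Gaussian limit persists. This happens, for example, for a Pareto tail of index $3/2$ in $\mathbf L_4$. For $r=1$, condition (1) is Hoeffding's (1948) second-moment condition for the U-statistic estimating Sen's welfare index, strengthened by a logarithm.

Earlier results establish differentiability in particular norms. Beutner and Zähle (2010) use weighted sup norms for L-functionals, and Kaji (2019) and Beare and Kaji (2026a) use $\mathbf L_1$-type norms for quantile functions. The closest work is Beare and Kaji (2026b). They find exact conditions for the central limit theorem for $\alpha$ in three norms, and in $\mathbf L_1$ the condition for nonnegative data is $\int(1-F)^{3/2}<\infty$. They prove this by a direct remainder estimate. For the uniform norm they use differentiability with respect to the sup norm of the primitive, under a finite variance. Our Lemma 1 starts from their decomposition (see also Gribkova, Wang and Zitikis, 2025), and our norm contains a weighted primitive. Dudley (1994) compares norms by the order of the remainder that they yield for the inverse and composition operators. We know of no earlier result that determines, for a nonlinear functional, the distributions at which some norm validates the delta method.

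Our negative result rests on the fact that a few coupled Gaussian variables can have a very non-Gaussian sum. This idea comes from work on Talagrand's convexity problem; see Song (2026) and Hua, Song and Tudose (2026). We use an elementary instance and a Poisson analogue, and prove both.

Section 2 constructs the norm. Section 3 shows that none exists when (1) fails, and that a restricted delta method reaches further. The proofs are collected in the Appendix.

## 2 A norm for the ordinary delta method

Let $X_1,X_2,\dots$ be i.i.d. with cumulative distribution function (CDF) $F$ on $[0,\infty)$. Throughout, we suppose that $S(x):=1-F(x)>0$ for all $x$. No density or moment is assumed. Fix $r\in[1,\infty)$, and let $\|\cdot\|_r$ be the norm of $\mathbf L_r=\mathbf L_r(0,1)$. Write $U(s):=F^{-1}(1-s)$, let $F_n$ be the empirical CDF, and put $\mathbb G_n:=\sqrt n(F_n-F)$. The candidate derivative of $\alpha$ is
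$$\alpha_F'(h)(p):=-\int_0^{F^{-1}(p)}h(x)\,dx .$$
When $F$ has a positive density, this is KB's expression after a change of variables. We use two tail conditions.

**T.1** The integral in (1) is finite, the integrand being zero where $w=0$.

**T.2** $\int_0^1 s^{r/2}U(s)^r\,ds<\infty$.

Under **T.1** the function $w$ is bounded, so **T.1** implies **T.2**. A finite variance implies **T.1** for every $r$, and a finite mean implies it for $r=1$.

For a bounded function $q:(0,1]\to(0,\infty)$, let $\mathbb D_q$ be the Banach space of càdlàg functions $h$ on $[0,\infty)$ for which
$$\|h\|_{(q)}:=\sup_{x\ge0}\frac{|h(x)|}{q(S(x))}+\sup_{T\ge0}\Big|\int_0^Tx^{r-1}q(S(x))^r\,h(x)\,dx\Big|<\infty. \tag{2}$$

**Theorem 1** *Suppose that **T.1** holds. Then there is a function $q$ with the following properties.*

*i) $\mathbb G_n$ takes values in $\mathbb D_q$ and converges weakly there to a tight $F$-Brownian bridge.*

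*ii) The map $\alpha_F':\mathbb D_q\to\mathbf L_r$ is bounded, and $\alpha(G)\in\mathbf L_r$ for every CDF $G\in F+\mathbb D_q$. Uniformly over such $G$,*
$$\|\alpha(G)-\alpha(F)-\alpha_F'(G-F)\|_r=o(\|G-F\|_{(q)})\quad\text{as }\|G-F\|_{(q)}\to0 .$$

In the second term of (2), the absolute value is outside the integral. The empirical process oscillates in sign, so this term stays bounded even where the integral of $|h|$ would not. A perturbation that keeps $F+h$ a CDF cannot oscillate so freely, because $h\le S$. For such perturbations the signed integral controls the unsigned one.

## 3 The delta method under thicker tails

### 3.1 Failure in every vector topology

Let $\mathbb D$ be a topological vector space of functions on $[0,\infty)$. A sequence $Z_n$ is *bounded in probability* in $\mathbb D$ if, for each neighborhood $W$ of zero and each $\varepsilon>0$, there is an $M$ with
$$\liminf_nP_*(Z_n\in MW)\ge1-\varepsilon.$$
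The same term applies to a single random element. Inner probabilities are computed on the canonical spaces: the product space for the sample, and $C[0,1]$ for the standard Brownian bridge $B$.

The question is meaningful only if the domain of $\alpha$ is not tailored to the estimator. We consider two small classes of distributions that a domain would ordinarily contain.

- $\mathcal M_F$ consists of the finite convex combinations of $F$ and point masses $\delta_x:=\mathbf 1\{x\le\cdot\}$, with $x$ in the support of $F$.
- $\mathcal G_F$ consists of the CDFs $\Gamma\circ F$, where $\Gamma$ is a $C^\infty$ bijection of $[0,1]$ with $\Gamma'>0$.

If $F$ has a continuous positive density, so does every member of $\mathcal G_F$, and the two densities have a bounded ratio.

**Theorem 2** *Suppose that **T.1** fails. Let $\mathbb D$ be any topological vector space of functions on $[0,\infty)$, and let $W_0$ be any neighborhood of zero.*

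*i) If $\mathbb G_n$ is bounded in probability in $\mathbb D$, then*
$$\sup\{\|\alpha(G)\|_r: G\in\mathcal M_F,\ G-F\in W_0\}=\infty .$$

*ii) If $B\circ F$ is bounded in probability in $\mathbb D$, then the same holds with $\mathcal G_F$ in place of $\mathcal M_F$.*

Below, Hadamard differentiability has its usual meaning (van der Vaart and Wellner, 1996, Section 3.9). It may be tangential to any subspace, and the target is $\mathbf L_r$. We require only that the domain lie in $F+\mathbb D$, and not that $F\in\mathbb D$. The quasi-Hadamard differentiability of Beutner and Zähle (2010) is therefore included.

**Corollary 1** *i) **T.1** holds if and only if there is a metrizable topological vector space of functions in which both of the following are true:*

- *$\mathbb G_n$ converges weakly;*
- *$\alpha$ is Hadamard differentiable at $F$ on a convex domain containing $F$ and all empirical CDFs of samples from its support.*

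*ii) Suppose that **T.1** fails. Let $\mathbb D$ be a metrizable topological vector space of right-continuous functions on which point evaluations are continuous. Suppose that, for some estimator $\tilde F_n$, the process $\sqrt n(\tilde F_n-F)$ converges weakly in $\mathbb D$ to a tight $F$-Brownian bridge. Then $\alpha$ is not Hadamard differentiable at $F$ on any domain containing $\mathcal G_F\cap(F+\mathbb D)$.*

### 3.2 What a restricted delta method adds

We now check that the Gaussian limit survives well beyond **T.1**, and that a side condition in the manner of KB delivers it. Put
$$\|h\|_F:=\sup_x|h(x)|+\Big\|\int_0^{U(\cdot)}|h|\,dx\Big\|_r,\qquad J(h):=\int_0^\infty x^{r-1}|h(x)|^{r+1}dx .$$
For a kernel $K$ and bandwidth $b=b_n$, KB's estimator $\hat F$ has density $\hat f_B/\int_0^\infty\hat f_B$, where
$$\hat f_B(x):=\frac1{nb\,a_0(x/b)}\sum_{i=1}^nK\Big(\frac{x-X_i}b\Big),\qquad a_0(y):=\int_{-\infty}^yK .$$

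**Theorem 3** *Suppose that **T.2** holds.*

*i) Let $F+th_t$ be CDFs and let $\|h\|_F<\infty$. If $\|h_t-h\|_F\to0$ and $tJ(h_t)\to0$ as $t\downarrow0$, then $[\alpha(F+th_t)-\alpha(F)]/t\to\alpha_F'(h)$ in $\mathbf L_r$.*

*ii) $\mathbb G_n$ converges weakly under $\|\cdot\|_F$ to a tight $F$-Brownian bridge $\mathbb G$, and $n^{-1/2}J(\mathbb G_n)\to0$ in probability. Consequently $\sqrt n[\alpha(F_n)-\alpha(F)]\Rightarrow\alpha_F'(\mathbb G)$ in $\mathbf L_r$.*

*iii) Suppose also that $F$ has a bounded density, that $K$ is a compactly supported probability density with $a_0(0)>0$, and that $b=o(n^{-1/2})$. Then $\sup|\hat F-F_n|$ and $\|\alpha(\hat F)-\alpha(F_n)\|_r$ are both $o_p(n^{-1/2})$.*

For $r=1$ the limit in ii) is due to Beare and Kaji (2026b). We include the theorem to show that the failure in Corollary 1 is one of method. By iii), it affects KB's estimator as well. If $S(x)\sim cx^{-\theta}$, then **T.2** holds and **T.1** fails exactly when
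$$\frac{2r}{r+2}<\theta\le\frac{2r}{r+1}.$$
This range is $(2/3,1]$ for $r=1$, $(1,4/3]$ for $r=2$, and $(4/3,8/5]$ for $r=4$. The gap is a feature of the unnormalized map $\alpha$, which is the one that KB differentiate. Root-$n$ convergence of the curve divided by the mean requires a finite variance (Beare and Kaji, 2026b), and then **T.1** holds.

The results also apply to a scalar functional. Sen's welfare index, which equals the mean times one minus the Gini coefficient when the mean is finite, is
$$E\min(X_1,X_2)=2\int_0^1\alpha(F)(p)\,dp=2\|\alpha(F)\|_1.$$
Hence Theorems 1 and 2 and Corollary 1 apply to it with $r=1$. Hoeffding's condition for asymptotic normality of the corresponding U-statistic is
$$E\min(X_1,X_2)^2=2\int_0^1w(s)^2\,\frac{ds}s<\infty,$$
which is **T.1** without the logarithm. Suppose that, near $s=0$,
$$U(s)=s^{-1}(\log 1/s)^{-1/2}(\log\log 1/s)^{-\gamma}.$$
For $\gamma>1$, Theorem 1 supplies a norm although the mean is infinite. For $1/2<\gamma\le1$, the U-statistic has a square-integrable kernel, yet no norm validates the delta method in the sense of Corollary 1.

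## A Appendix

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $F$ and $r$. We write $\bar G:=1-G$. We use the equivalence $S(x)>s\iff x<U(s)$ and its consequence, valid for every CDF $G$ on $[0,\infty)$,
$$\alpha(G)(1-s)=\int_0^\infty(\bar G(x)-s)_+\,dx. \tag{3}$$
We also use Hardy's inequality: for $m\ge0$,
$$\int_0^\infty\Big(\int_s^\infty m\Big)^rds\le r^r\int_0^\infty(s\,m(s))^r\,ds.$$
Since $\alpha(F)(1-s)=\int_s^1U$, it shows that $\alpha(F)\in\mathbf L_r$ under **T.2**.

For $k\ge1$, put
$$x_k:=U(2^{-k}),\qquad w_k:=2^{-k(r+1)/2}(1+x_k)^r,\qquad \ell_k:=\log(e^r+1/w_k).$$
Since $x_k$ is nondecreasing, $1\le\ell_k\le Ck$ and $\ell_{k+1}\le\ell_k+C$.

The function $\Psi(u):=u^2\log^r(e^r+1/u)$ is increasing, satisfies $\Psi(tu)\le t^2\Psi(u)$ for $t\ge1$, and is comparable to $u^2\log^r(e+1/u)$. Also $x_k\to\infty$, so $cw_k\le w(s)\le Cw_{k+1}$ for $s\in[2^{-k-1},2^{-k}]$ and large $k$. Therefore
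$$\textbf{T.1}\iff\sum_kw_k^2\ell_k^r<\infty. \tag{4}$$

### A.1 Proof of Theorem 1

For a bounded measurable $\rho\ge0$, define
$$A[\rho](s):=\int_0^{U(s)}\rho\,dx,\qquad A_\eta[\rho](s):=\int_0^{U(s/2)}\rho\,\mathbf 1\{|S-s|\le\eta\}\,dx.$$

**Lemma 1** *If $A[\rho]\in\mathbf L_r$, then $\|A_\eta[\rho]\|_r\le2\|A[\rho]\|_r$, and $\|A_\eta[\rho]\|_r\to0$ as $\eta\to0$. For every CDF $G$, with $d:=|G-F|$ and $\eta\ge\sup d$,*
$$\|\alpha(G)-\alpha(F)-\alpha_F'(G-F)\|_r\le\|A_\eta[d]\|_r+2r\,J(G-F)^{1/r}. \tag{5}$$

The lemma is proved after the theorem.

**Proof of Theorem 1.** By (4), $w_k\to0$ and $\ell_k\to\infty$. Choose $1=m_1\le m_2\le\cdots\to\infty$ with $m_{k+1}\le m_k+1$, growing so slowly that $\sum m_k^rw_k^2\ell_k^r<\infty$. Put $\sigma_k:=(m_k\ell_k)^{1/2}$, so that $\sigma_k\le Ck$. Define
$$q(s):=2^{-k/2}\sigma_k\quad\text{for }s\in(2^{-k},2^{-k+1}].$$
This function is bounded. It is nondecreasing near zero, because $\limsup\sigma_{k+1}/\sigma_k\le1$. Let $\omega(x):=x^{r-1}q(S(x))^r$ and $\chi(x):=\int_0^x\omega$.

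**Step 1: Two integrability bounds.** The set of $x$ with $S(x)\in(2^{-j},2^{-j+1}]$ lies in $[0,x_j)$. Hence, for $s\in(2^{-k},2^{-k+1}]$,
$$A[q(S)](s)\le\sum_{j\le k}x_j2^{-j/2}\sigma_j\le Ck\,2^{k/(2r)},\qquad \chi(U(s))\le\sum_{j\le k}2^{j/2}w_j\sigma_j^r .$$
The first bound gives $A[q(S)]\in\mathbf L_r$, so $\alpha_F'$ is bounded on $\mathbb D_q$. The second, with Young's convolution inequality, gives
$$E\chi(X_1)^2\le\sum_k\Big(\sum_{j\le k}2^{-(k-j)/2}w_j\sigma_j^r\Big)^2\le C\sum_jw_j^2\sigma_j^{2r}<\infty. \tag{6}$$
In particular $\int\omega S\,dx=E\chi(X_1)<\infty$. Since $s/q(s)$ is bounded, $\delta_x-F\in\mathbb D_q$ for every $x$.

**Step 2: Weak convergence.** We use the Chibisov–O'Reilly theorem (Csörgő et al., 1986, Theorem 4.2.1). Let $q$ be nondecreasing near zero and bounded away from zero outside each neighborhood of zero, and suppose that
$$\int_0^{1/2}s^{-1}e^{-\epsilon q(s)^2/s}ds<\infty\quad\text{for all }\epsilon>0.$$
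Then the uniform empirical process at $u$, divided by $q(1-u)$, converges weakly in the sup norm to a tight limit.

For our $q$, the integral is at most $\sum_ke^{-\epsilon m_k\ell_k/2}$, whose terms are eventually at most $w_k^2$. The theorem therefore applies, and $\mathbb G_n/q(S)$ is asymptotically tight in $\ell^\infty[0,\infty)$.

Next,
$$\int_0^T\omega\,\mathbb G_n\,dx=-\frac1{\sqrt n}\sum_{i=1}^n[\chi(X_i\wedge T)-E\chi(X_i\wedge T)].$$
The functions $\chi(\cdot\wedge T)$ have nested subgraphs, so they form a VC class. The class is pointwise measurable, and its envelope $\chi$ is square integrable by (6). It is therefore Donsker (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7).

The two processes converge jointly, by tightness and the multivariate central limit theorem. The map $h\mapsto(h/q(S),\int_0^\cdot\omega h)$ embeds $\mathbb D_q$ isometrically as a closed subspace of the product of the two $\ell^\infty$ spaces. This proves i).

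**Step 3: Differentiability.** Let $G$ be a CDF with $t:=\|G-F\|_{(q)}<\infty$. Then $d\le tq(S)\le Ct$. The first term in (5) is thus at most $t\|A_{Ct}[q(S)]\|_r$, which is finite and $o(t)$.

For the second term, write $d=(F-G)+2(G-F)_+$. Since $G\le1$, we have $(G-F)_+\le\min\{S,Ct\}$. Integrating over $[0,T]$, using the second term of (2), and letting $T\to\infty$, we obtain
$$J(G-F)\le t^r\int_0^\infty\omega\,d\;dx\le t^r\Big(t+2\int_0^\infty\omega\min\{S,Ct\}\,dx\Big).$$
The right side is finite, and it is $o(t^r)$ by dominated convergence. This proves ii). ■

**Proof of Lemma 1.** We have $A_\eta[\rho](s)\le A[\rho](s/2)$, and the set $\{S=s\}$ is Lebesgue null for all but countably many $s$. The first assertions follow, the second of them by dominated convergence.

By (3), the remainder in (5) at $p=1-s$ is the integral over $x$ of
$$(\bar G-s)_+-(S-s)_+-(\bar G-S)\mathbf 1\{S>s\}.$$
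This equals $(s-\bar G)_+$ where $S>s$, and $(\bar G-s)_+$ where $S\le s$. It therefore lies in $[0,d]$ and vanishes unless $|S-s|\le d$. For $x\ge U(s/2)$ it is at most $(d-s/2)_+$. So the remainder lies between zero and
$$A_\eta[d](s)+\int_{s/2}^\infty m(v)\,dv,\qquad m(v):=\mathrm{Leb}\{x\ge0:d(x)>v\}.$$
Among subsets of $[0,\infty)$ of given measure, an initial interval minimizes $\int x^{r-1}dx$. Hence $m(v)^r\le r\int x^{r-1}\mathbf 1\{d>v\}dx$, and so $\int(vm(v))^rdv\le J(G-F)$. Hardy's inequality now gives (5). ■

### A.2 Proofs of Theorem 2 and Corollary 1

We shall combine four typical realizations of the process, with alternating signs, so that nearly everything cancels and what is left adds mass in the upper tail. Two lemmas are needed, and both are proved after the theorem. Let $\phi$ be the standard normal density.

**Lemma 2** *Suppose that **T.1** fails. There is a constant $C_0$ such that, for every $N>0$, one can find a finite set $I$ of indices $k$ with $x_k\ge1$, integers $\lambda_k\ge1$, and numbers $0<p_k\le\phi(\lambda_k+1)/2$, satisfying*
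$$\sum_{k\in I}\lambda_k2^{-k/2}\le C_0,\qquad\sum_{k\in I}\lambda_k^2p_k^2\le1,\qquad P\Big(\sum_{k\in I}w_k\lambda_k^{r+1}\zeta_k\ge N\Big)\ge\frac1{40}.$$
*Here the $\zeta_k$ are independent Bernoulli$(p_k)$ variables.*

**Lemma 3** *Let $\lambda\ge1$ be an integer and let $0<p\le\phi(\lambda+1)/2$. Let $\nu$ be standard normal and $a=1$. Alternatively, let $\nu$ be Poisson with mean $\mu$, sufficiently large depending on $\lambda$, and let $a=\lfloor\sqrt\mu\rfloor$. Then there are random variables $Y^1,\dots,Y^4$ and a Bernoulli$(p)$ variable $\zeta$ such that*
$$Y^1-Y^2+Y^3-Y^4=a\lambda\zeta.$$
*The variables $Y^1,Y^2,Y^4$ have law $\nu$, and $Y^3$ has a $\nu$-density $\rho$ with $\int\rho^2d\nu\le1+2\lambda^2p^2$.*

**Proof of Theorem 2.** Choose a balanced neighborhood $W$ of zero with $W+W+W+W\subset W_0$. Fix $\varepsilon:=10^{-5}$. Let $M$ be given by boundedness in probability, for $W$ and $\varepsilon/4$, and set
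$$\tau:=\min\{1/(2M),\,1/(2C_0)\}.$$
Let $N$ be arbitrary, and take $I,\lambda_k,p_k$ from Lemma 2. Note that $\tau$ does not depend on $N$. Let $\Delta_k:=(1-2^{-k},1-2^{-k-1})$, so that $F^{-1}\ge x_k$ on $\Delta_k$.

**Step 1: A lower bound for $\alpha$.** Suppose that
$$G=\Big(1-\sum_{k\in I}c_k\Big)F+\sum_{k\in I}c_kH_k, \tag{7}$$
where $c_k\ge0$, $\sum c_k\le1$, and $H_k$ is a CDF concentrated on $[x_k,\infty)$. Then $\bar G(x)\ge\sum c_k\mathbf 1\{x<x_k\}$. The functions $y\mapsto(y-s)_+$ and $y\mapsto y^r$ are superadditive on $[0,\infty)$. Hence (3) gives $\alpha(G)(1-s)\ge\sum x_k(c_k-s)_+$, and
$$\|\alpha(G)\|_r^r\ge\frac1{r+1}\sum_{k\in I}x_k^rc_k^{r+1}.$$
Suppose in addition that
$$c\,\tau\lambda_k\zeta_k2^{-k/2}\le c_k\le\tau\lambda_k\zeta_k2^{-k/2},\qquad\sum_{k\in I}w_k\lambda_k^{r+1}\zeta_k\ge N. \tag{8}$$
The upper bound ensures that $\sum c_k\le1/2$. Since $x_k\ge(1+x_k)/2$, the rest of (8) gives $\|\alpha(G)\|_r^r\ge c\,\tau^{r+1}N$. It therefore suffices to find $G\in F+W_0$, in the required class, satisfying (7) and (8).

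**Step 2: Four typical realizations.** Apply Lemma 3 independently for each $k\in I$, with laws $\nu_k$ to be specified. This gives vectors $Y^j=(Y_k^j)_{k\in I}$ and independent variables $\zeta_k$. The vectors $Y^1,Y^2,Y^4$ have law $\nu:=\bigotimes\nu_k$. The $\nu$-density of $Y^3$ has second moment at most $\prod(1+2\lambda_k^2p_k^2)\le e^2$.

Suppose that a random object is generated from a vector $Y$ by a fixed Markov kernel, and that it is "bad" with probability at most $\varepsilon$ when $Y\sim\nu$. Generate four such objects from $Y^1,\dots,Y^4$, with any dependence among them. By the Cauchy–Schwarz inequality, the probability that at least one is bad is at most
$$3\varepsilon+e\sqrt\varepsilon<1/40.$$
By Lemma 2, there is then an outcome at which all four are good and $\sum w_k\lambda_k^{r+1}\zeta_k\ge N$.

**Step 3: Proof of ii).** Let $\psi$ be a smooth probability density with compact support in $(1/2,1)$, and let $\kappa:=\|\psi\|_2\ge1$. Put
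$$\Gamma_k(u):=\int_0^u2^k\psi(2^k(1-v))\,dv,\qquad e_k(u):=\kappa^{-1}2^{-k/2}(\Gamma_k(u)-u).$$
The functions $\kappa^{-1}2^{-k/2}\Gamma_k'$ are supported in the disjoint intervals $\Delta_k$ and are orthonormal. Expand a Brownian motion along them and pass to its bridge. This gives
$$B=\sum_{k\in I}g_ke_k+B',$$
where the $g_k$ are independent standard normal variables, independent of $B'$.

Take each $\nu_k$ standard normal and $B'$ independent of the $Y^j$. Set $B^j:=\sum Y_k^je_k+B'$. By hypothesis there is a Borel set of paths, of probability at least $1-\varepsilon$, on which $B\circ F\in MW$. Call these paths good. At the outcome supplied by Step 2,
$$G:=F+\tau(B^1-B^2+B^3-B^4)\circ F=F+\tau\sum_{k\in I}\lambda_k\zeta_k\,e_k\circ F$$
belongs to $F+W_0$, because $\tau M\le1$ and $W$ is balanced. It has the form (7), with
$$H_k=\Gamma_k\circ F,\qquad c_k=\kappa^{-1}\tau\lambda_k\zeta_k2^{-k/2}.$$
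So (8) holds. Moreover, $G=\Gamma\circ F$ for a smooth bijection $\Gamma$ of $[0,1]$ with $\Gamma'\ge1/2$. Thus $G\in\mathcal G_F$.

**Step 4: Proof of i).** For all $m$ beyond some $m_0$, there is a Borel set $\mathcal A_m\subset[0,\infty)^m$, of probability at least $1-\varepsilon/2$, on which
$$\sum_{i\le m}(\delta_{X_i}-F)\in M\sqrt m\,W.$$
We may take $\mathcal A_m$ to be invariant under permutations.

Call a finite configuration $\Pi$ of points in $(0,1)$ good if its size $m$ lies in $[m_0,4n]$ and its image under $F^{-1}$ lies in $\mathcal A_m$. For a good configuration,
$$\Sigma(\Pi):=\sum_{u\in\Pi}(\delta_{F^{-1}(u)}-F)\in2M\sqrt n\,W.$$
For large $n$, a Poisson process of intensity $n$ on $(0,1)$ is good with probability at least $1-\varepsilon$.

Let $\nu_k$ be Poisson with mean $\mu_k:=n2^{-k-1}$, and let $a_k:=\lfloor\sqrt{\mu_k}\rfloor$. Since $I$ is finite, we may take $n$ so large that, for every $k\in I$, Lemma 3 applies and
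$$\tfrac12\,2^{-k/2}\le a_k/\sqrt n\le2^{-k/2}.$$

Independently of the $Y^j$, draw an infinite i.i.d. uniform sequence in each $\Delta_k$, $k\in I$. Draw also a Poisson process of intensity $n$ on the rest of $(0,1)$. Define four configurations, each containing this Poisson process, as follows. In $\Delta_k$,

- $\Pi^1$ receives the first $Y_k^1$ points of the sequence, and $\Pi^3$ receives the next $Y_k^3$;
- $\Pi^2$ receives the first $Y_k^2$ points of the same sequence, and $\Pi^4$ receives the next $Y_k^4$.

Given $Y^j$, the configuration $\Pi^j$ has the law of a Poisson process conditioned on these counts. So Step 2 applies.

In $\Sigma(\Pi^1)-\Sigma(\Pi^2)+\Sigma(\Pi^3)-\Sigma(\Pi^4)$, every negative term cancels. What remains is the sum of $\delta_{F^{-1}(u)}-F$ over exactly $a_k\lambda_k\zeta_k$ points $u$ in each $\Delta_k$. At the outcome supplied by Step 2,
$$G:=F+\tau n^{-1/2}[\Sigma(\Pi^1)-\Sigma(\Pi^2)+\Sigma(\Pi^3)-\Sigma(\Pi^4)]$$
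belongs to $F+W_0$, because $2\tau M\le1$. It has the form (7), with $c_k=\tau a_k\lambda_k\zeta_k/\sqrt n$ and each $H_k$ an average of point masses. Hence (8) holds and $G\in\mathcal M_F$. ■

**Proof of Lemma 2.** If $(w_k)$ is unbounded, let $I$ consist of a single index with $w_k\ge N$ and $x_k\ge1$. Take $\lambda_k=1$ and $p_k=\phi(2)/2>1/40$.

Suppose now that $(w_k)$ is bounded. Put $\lambda_k:=\lceil\sqrt{\ell_k}\rceil$ and $v_k:=w_k\lambda_k^r$. Since $\lambda_k\le C\sqrt k$, the first requirement holds for every $I$. By (4), $\sum v_k^2=\infty$. We can therefore choose a finite $I$, with $x_k\ge1$ on $I$, for which $\Theta:=(\sum_Iv_k^2)^{1/2}$ is as large as we wish. Set
$$p_k:=\frac{v_k}{\Theta\lambda_k},$$
so that $\sum_I\lambda_k^2p_k^2=1$.

Since $w_ke^{\ell_k}=e^rw_k+1\le C$ and $\ell_k>(\lambda_k-1)^2$, we have
$$w_k\lambda_k^{r+1}\le C\lambda_k^{r+1}e^{-(\lambda_k-1)^2}\le C\phi(\lambda_k+1).$$
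Thus $p_k\le C\phi(\lambda_k+1)/\Theta\le\phi(\lambda_k+1)/2$ for large $\Theta$.

The sum $\sum_Iw_k\lambda_k^{r+1}\zeta_k$ has mean $\sum_Iv_k^2/\Theta=\Theta$. Its coefficients are at most $C$, so its variance is at most $C\Theta$. By Chebyshev's inequality, it exceeds $\Theta/2$ with probability at least $1-4C/\Theta$. A large $\Theta$ completes the proof. ■

**Proof of Lemma 3.** In the normal case, let $\Lambda:=[0,\lambda+1)$. The density on $\Lambda$ is at least $p$. In the Poisson case, let $\Lambda$ consist of the $(\lambda+1)a$ consecutive integers starting at $\lceil\mu\rceil$. By the local limit theorem, each has probability at least $(\phi(\lambda+1)-o(1))/\sqrt\mu$, which exceeds $p/a$ for large $\mu$. In both cases, $\nu$ is a mixture of the uniform law on $\Lambda$, with weight $(\lambda+1)p$, and a residual law.

With probability $(\lambda+1)p$, draw $Y^2$ uniformly from $\Lambda$, and let $Y^1$ be its cyclic shift to the left by $a$ within $\Lambda$. Otherwise, draw $Y^1=Y^2$ from the residual law. Both variables have law $\nu$. The difference $Y^1-Y^2$ equals $\lambda a$ with probability $p$, equals $-a$ with probability $\lambda p$, and is otherwise zero. Let $\zeta$ and $\beta$ be the indicators of the first two events. Draw $Y^4\sim\nu$ independently, and set $Y^3:=Y^4+a\beta$. The stated identity follows.

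The density of $Y^3$ is $\rho=1-\lambda p+\lambda p\,\rho_a$, where $\rho_a$ is the $\nu$-density of $Y^4+a$. Hence
$$\int\rho^2d\nu=1+\lambda^2p^2\Big(\int\rho_a^2\,d\nu-1\Big).$$
In the normal case, $\int\rho_a^2d\nu=e$. In the Poisson case, $\rho_a(m)=m(m-1)\cdots(m-a+1)/\mu^a$. The product formula for falling factorials then gives
$$\int\rho_a^2\,d\nu=\sum_{j=0}^a\binom aj^2\frac{j!}{\mu^j}\le e^{a^2/\mu}\le e.\qquad\blacksquare$$

**Proof of Corollary 1.** In a metrizable topological vector space, $G_j-F\to0$ implies $(G_j-F)/t_j\to0$ for some positive $t_j\to0$ (Rudin, 1991, Theorem 1.28). Hadamard differentiability in the direction zero therefore implies continuity at $F$. In particular, $\|\alpha\|_r$ is bounded on the domain near $F$.

For i), sufficiency of **T.1** is Theorem 1, with the domain of all CDFs in $F+\mathbb D_q$. Conversely, the stated domain contains $\mathcal M_F$. Weak convergence implies boundedness in probability, by the portmanteau theorem applied to the multiples of an open balanced neighborhood. Part i) of Theorem 2 then forces **T.1**.

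For ii), let $\mathcal C\subset\mathbb D$ be a compact set containing the limit with probability at least $1-\varepsilon$. Let $\pi$ denote restriction to the nonnegative rationals. Then $\pi(\mathcal C)$ is compact in the product topology, and $P\{\pi(B\circ F)\in\pi(\mathcal C)\}\ge1-\varepsilon$. On this Borel event, $B\circ F\in\mathcal C$ by right continuity. Compact sets are absorbed by every neighborhood of zero, so $B\circ F$ is bounded in probability. Part ii) of Theorem 2 applies. ■

### A.3 Proof of Theorem 3

**Proof of i).** Let $\eta_t:=t\sup|h_t|$, which tends to zero. By Lemma 1, the remainder divided by $t$ has norm at most
$$2\|h_t-h\|_F+\|A_{\eta_t}[|h|]\|_r+2r\{tJ(h_t)\}^{1/r}\to0.$$
Also $\|\alpha_F'(h_t)-\alpha_F'(h)\|_r\le\|h_t-h\|_F\to0$.

**Proof of ii).** We have
$$A[\sqrt S](s)=\sqrt s\,U(s)+\tfrac12\int_s^1v^{-1/2}U(v)\,dv.$$
By **T.2** and Hardy's inequality, $A[\sqrt S]\in\mathbf L_r$. By Fubini's theorem, **T.2** is also equivalent to $\int x^{r-1}S^{1+r/2}dx<\infty$.

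For $D>1$, the event $\mathcal E_n:=\{\bar F_n\le DS\text{ everywhere}\}$ has probability at least $1-1/D$, by Daniels' theorem (Shorack and Wellner, 1986, Section 9.1). Where $nS(x)\ge1$ we use Rosenthal's inequality, and elsewhere we use $|\mathbb G_n|\le D\sqrt nS$ on $\mathcal E_n$. This gives
$$E[|\mathbb G_n(x)|^{r+1};\mathcal E_n]^{1/(r+1)}\le C_D\min\{\sqrt{S(x)},\sqrt nS(x)\}.$$
Dominated convergence now yields
$$E[n^{-1/2}J(\mathbb G_n);\mathcal E_n]\le C_D\int x^{r-1}S^{1+r/2}\min\{(nS)^{-1/2},(nS)^{r/2}\}\,dx\to0.$$
Since $D$ is arbitrary, the side condition holds in probability.

By Minkowski's inequality,
$$\sup_nE\big[\|A[|\mathbb G_n|\mathbf 1_{[T,\infty)}]\|_r^r;\mathcal E_n\big]\le C_D\|A[\sqrt S\,\mathbf 1_{[T,\infty)}]\|_r^r\to0\quad\text{as }T\to\infty,$$
and the same bound holds for $\mathbb G=B\circ F$. For functions supported in $[0,T)$, the norm $\|\cdot\|_F$ is equivalent to the sup norm. Donsker's theorem thus gives convergence of the truncated processes, and it also controls the sup norm on $[T,\infty)$. Letting $T\to\infty$, we obtain $\mathbb G_n\Rightarrow\mathbb G$ under $\|\cdot\|_F$, with $\mathbb G$ tight.

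The last claim follows from i) and the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), applied to the pair $(\mathbb G_n,n^{-1/2}J(\mathbb G_n))$.

**Proof of iii).** Let $K$ be supported in $[-L,L]$, and put $\xi:=Lb$ and $z:=\int_0^\infty\hat f_B$. Since $a_0(x/b)=1$ for $x\ge\xi$, we have
$$\bar F_n(x+\xi)\le z\,[1-\hat F(x)]\le\bar F_n(x-\xi)\quad\text{for }x\ge\xi. \tag{9}$$
Also $\int_0^\xi\hat f_B\le F_n(2\xi)/a_0(0)$, and $F_n(2\xi)=O_p(b)$ because the density is bounded. Hence $z=1+O_p(b)$, and both $\hat F$ and $F_n$ are $O_p(b)$ on $[0,\xi]$. The bound on $\sup|\hat F-F_n|$ follows from (9), the Lipschitz continuity of $F$, and the asymptotic equicontinuity of $\mathbb G_n$.

When $z\ge1/2$, (3) and (9) show that $\alpha(\hat F)(1-s)$ is within $4\xi$ of $\int(\bar F_n/z-s)_+dx$. Moreover,
$$|(\bar F_n/z-s)_+-(\bar F_n-s)_+|\le|z^{-1}-1|\,\bar F_n\mathbf 1\{\bar F_n>s/2\}\le2|z^{-1}-1|\,(\bar F_n-s/4)_+ .$$
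Therefore
$$\|\alpha(\hat F)-\alpha(F_n)\|_r\le4\xi+8|z^{-1}-1|\,\|\alpha(F_n)\|_r.$$
By ii), $\|\alpha(F_n)\|_r=O_p(1)$, so the right side is $O_p(b)=o_p(n^{-1/2})$. ■
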